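# Optimum Statistical Estimation with Strategic Data Sources and Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Daskalakis and Papadimitriou showed that a statistician who buys labels from workers with hidden effort can do as well as if she dictated that effort. They assume that the estimator's risk does not depend on the unknown function, and that the estimator remains defined when an example is removed. We drop both hypotheses. For every function class, we give a formula for a rent that each worker must receive, and we determine when one mechanism pays exactly this rent for all functions and all noise distributions. This is possible for linear spaces, balls in Hilbert spaces, and monotone functions. For these classes we obtain an exactly optimal dominant strategy mechanism for every estimator, including kernel ridge regression, smoothing splines and isotonic regression. The earlier theorem is a case in which the rent vanishes. We also solve the budget-constrained problem for every symmetric convex class.

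## 1 Introduction

Many data sets are produced for pay, by people who decide privately how carefully to work. The buyer seldom learns the right answers, so she can judge an answer only by the other answers and by what she knows about the function being measured.

Cai, Daskalakis and Papadimitriou [CDP15] model this situation as follows. A Statistician wants to estimate an unknown $f$ in a class $\mathcal H$. She gives worker $i$ a point $x_i$ and receives a noisy value $y_i$ of $f(x_i)$, whose variance falls with the worker's effort $e_i$. She minimizes a weighted sum of mean square error and payments. Their theorem says that she can induce the socially optimal efforts as unique dominant strategies, while paying each worker only his cost. This outcome is called the *first best*.

The theorem has two hypotheses. The estimator must be *well-behaved*, meaning that its risk does not depend on $f$, and it must be defined *with one example less*. Least squares with enough examples satisfies both. Regularized and shape-constrained estimators generally violate the first, because their bias depends on $f$. In a nonparametric class there is a further obstacle: the values at the other points do not determine $f(x_i)$, even without noise.

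*What is the optimal mechanism when the workers cannot fully check one another?*

The answer depends on a geometric quantity. Fix the values of $f$ at the other workers' points, and suppose that the values at $x_i$ then allowed by $\mathcal H$ range from $a$ to $b$. A worker who shirks, so that his answer is occasionally centered at $a$ or $b$, looks like a diligent worker facing another function in the class. The variance he can conceal in this way is proportional to
$$\rho_i=(f(x_i)-a)(b-f(x_i)).$$
Let $d_i$ be his marginal cost of reducing variance. We prove that every mechanism pays him at least $e_i+d_i\rho_i$ in expectation, for every $f$.

The Statistician does not know $f$, so she cannot compute this amount. Nevertheless, for several basic classes she can pay exactly this amount in expectation, for every $f$ and every noise distribution at once. Our results are as follows.

- Theorem 1 gives the lower bound and an exact condition for attaining it. The condition holds for linear spaces, Hilbert balls and monotone functions, with any estimator. It also holds under the hypotheses of [CDP15], whose theorem follows.
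- Theorem 2 treats other classes. The bound is tight at each $f$ whenever the possible value vectors form a compact set. For convex classes it gives the exact worst-case payment.
- Corollary 1 characterizes when workers can be paid only their cost.
- Theorem 3 shows that, among norm balls of linear functions, only Euclidean balls always admit a payment that is cheapest for all $f$ at once.

### 1.1 Related Work

The closest work is [CDP15], from which we take the model and the use of a quadratic penalty to set effort. That paper also sketches an extension to ridge regression when the points are fixed in advance and an unbiased leave-one-out estimator exists. In that situation the rent is zero.

Westenbroek et al. [WDRS19] study the same leave-one-out payments with competing buyers, still for risks independent of $f$. Liu and Chen [LC16] obtain approximate Bayesian equilibria for linear and some nonlinear regression problems through repeated interaction. Luo et al. [LSHW16] allow private costs and misreporting, but use a prior and eventual access to the truth. Hu, Wainwright and Bates [HWB26] procure data whose quality is private but does not depend on effort. Paying agents by comparing their reports is the subject of peer prediction [MRZ05, DG13]. We know of no earlier determination of the rent caused by the function class.

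**Relation to Robust Contracts.** Uncertainty about the environment is known to favor simple contracts. Carroll [Car15] derives linear contracts when actions are unknown, and Zuo [Zuo26] studies their robustness when only mean signals are known. Here two moments are known, and payments must in effect be quadratic. Lemma 2 is an elementary relative of Hoeffding's results on unbiased estimation under moment constraints [Hoe77].

**Relation to Optimal Recovery.** The interval $[a,b]$ is a classical object. Golomb and Weinberger [GW59] computed it for Hilbert balls. The affine predictor in Theorem 2(b) is due to Smolyak [Smo65] and Sukharev [Suk86]. The product defining $\rho_i$ is the Bhatia–Davis bound [BD00] on the variance of a law on $[a,b]$ with mean $f(x_i)$.

## 2 Estimation with Arbitrary Estimators: the Model

Let $\mathcal H$ be a nonempty class of real functions on a domain $\mathcal D$, let $F$ be the distribution of a test point $x^*$, and let $\mathcal W$ be a finite set of workers.

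**Definition 1 (Worker).** Worker $i$ chooses an effort from an interval $\mathcal E_i\subseteq\mathbb R_+$. Given a query $x_i$ and effort $e$, he delivers $y_i=f(x_i)+\epsilon_i$. The errors are independent, with mean $0$ and variance $v_i(e)=\sigma_i(e)^2$. The function $\sigma_i$ is known, positive, convex and differentiable, with $\sigma_i'<0$. The worker maximizes expected payment minus effort.

These regularity conditions are the ones used in the proof in [CDP15]. They make $v_i$ strictly decreasing and strictly convex.

**Definition 2 (Environment).** An *environment* $\omega$ consists of a function $f\in\mathcal H$ and, for each worker and each effort, an error law with mean $0$ and the prescribed variance. The Statistician does not know $\omega$.

**Definition 3 (Estimation with Strategic Workers, ESW).** A *plan* $\pi$ consists of a set of workers, renamed $1,\dots,k$, with queries $x_i$ and efforts $e_i$. We consider the plans on which a given estimator $\hat f$ is defined. A *mechanism* is a plan together with possibly randomized payments $p_i(y_1,\dots,y_k)$. For a given $\eta>0$, its cost at the planned efforts is
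$$\operatorname{cost}(\omega)=L_\pi(\omega)+\eta\sum_i\mathbb E[p_i],\qquad L_\pi(\omega)=\mathbb E\big[(\hat f(x^*)-f(x^*))^2\big].\tag{1}$$
The goal is to minimize $\Phi(\operatorname{cost})$ over valid mechanisms, defined below. The *criterion* $\Phi$ is any functional that is monotone for the pointwise order.

A criterion is needed because the risk may now depend on $\omega$. Examples are the supremum over environments, an average over environments, and the largest regret against a benchmark.

### 2.1 Incentives

**Definition 4 (Validity).** A payment $p_i$ is *valid* for a plan if, in every environment, it is integrable at all effort profiles and satisfies two conditions.

1. *Unique dominance:* whatever efforts the others exert, $e_i$ is the unique best effort for worker $i$.
2. *Individual rationality:* $\mathbb E[p_i]\ge e_i$ at the planned efforts.

A mechanism is valid if all its payments are.

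This is the guarantee that the mechanism of [CDP15] provides. Unless stated otherwise, expectations are taken at the planned efforts. We call $\mathbb E[p_i]-e_i$ the worker's *rent*.

Write $s_i=v_i(e_i)$, and set
$$d_i=\begin{cases}0&\text{if }e_i=\min\mathcal E_i,\\ -1/v_i'(e_i)&\text{otherwise.}\end{cases}$$
We use the convention $0\cdot\infty=0$.

## 3 Optimal Estimation at the Least Rent: the Mechanism

Fix a plan. Write $\theta=(f(x_1),\dots,f(x_k))$, and let $V\subseteq\mathbb R^k$ be the set of these vectors as $f$ ranges over $\mathcal H$.

**Definition 5 (Ambiguity).** The *fiber* of worker $i$ at $\theta\in V$ is $\{t:(t,\theta_{-i})\in V\}$. His *ambiguity* is
$$\rho_i(\theta)=\sup\{(\theta_i-a)(b-\theta_i):\ a\le\theta_i\le b,\ \ a,b\text{ in the fiber}\}\in[0,\infty].$$

**Definition 6 (Payable Function).** A function on $V$ is *payable* to worker $i$ if it is the restriction of
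$$q(\theta)=-\theta_i^2+B(\theta_{-i})\,\theta_i+C(\theta_{-i}),\tag{2}$$
where $B$ and $C$ are polynomials of degree at most two in each variable.

Both notions depend only on the class and the queries.

A *Hilbert ball* is a class $\{f\in\mathcal F:\|f\|\le R\}$, where $\mathcal F$ is a linear space of functions, $R>0$, and $\|\cdot\|$ comes from a positive semidefinite bilinear form. Examples are linear spaces (take the zero form), Euclidean balls of linear functions, balls in reproducing kernel Hilbert spaces, and the spline class $\{f:\int(f'')^2\le R^2\}$.

An estimator is *well-behaved* [CDP15] if, for every test distribution, its mean square error depends only on that distribution, the queries and the variances.

**Theorem 1.** *Let $\mathcal H$ be any class, $\hat f$ any estimator and $\pi$ any plan.*

1. *Every valid payment satisfies, in every environment,*
$$\mathbb E[p_i]\ \ge\ e_i+d_i\,\rho_i(\theta).\tag{3}$$
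2. *If $d_i=0$ or $\rho_i$ is payable, then some valid payment gives equality in (3) in every environment. If $e_i$ is interior to $\mathcal E_i$, such a payment exists only if $\rho_i$ is payable.*
3. *In each of the following cases, $\rho_i$ is payable whenever it is finite on $V$:*
   - *(a) $\mathcal H$ is a Hilbert ball;*
   - *(b) $\mathcal H$ consists of all nondecreasing functions from $\mathcal D\subseteq\mathbb R$ to $[0,1]$;*
   - *(c) $\hat f$ is well-behaved and defined with one example less. In this case $\rho_i\equiv0$.*

*In these cases, for every criterion $\Phi$, the optimal value of ESW is*
$$\inf_\pi\ \Phi\Big(L_\pi+\eta\sum_i(e_i+d_i\rho_i)\Big),\tag{4}$$
*taken over the plans for which all $d_i\rho_i$ are finite. Any minimizing plan, with the payments of part 2, is an optimal mechanism.*

In case (c), the function inside $\Phi$ is the constant $L_\pi+\eta\sum_ie_i$, which gives the main theorem of [CDP15]. Cases (a) and (b) place no condition on the estimator.

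The optimal payments are explicit. For a ball in a reproducing kernel Hilbert space, with an invertible Gram matrix $K$ at the queries, they are
$$p_i=e_i+\frac{d_i}{(K^{-1})_{ii}}\Big(R^2-y^{\mathsf T}K^{-1}y+\sum_j(K^{-1})_{jj}\,s_j\Big).\tag{5}$$
For monotone functions and $x_1<\dots<x_k$, with $y_0=0$ and $y_{k+1}=1$, they are
$$p_i=e_i+d_i\big(s_i+(y_i-y_{i-1})(y_{i+1}-y_i)\big).\tag{6}$$

The proof uses three lemmas. The first constructs payments.

**Lemma 1.** *Let $d_i>0$, and let $B,C$ be functions of $y_{-i}$ that are integrable in all environments and at all efforts. Then*
$$p_i=e_i+d_i\big(s_i-y_i^2+B(y_{-i})\,y_i+C(y_{-i})\big)\tag{7}$$
*makes $e_i$ uniquely dominant. If $u$ is payable and nonnegative on $V$, then some valid payment has expectation $e_i+d_iu(\theta)$ in every environment.*

*Proof.* By independence, the worker's utility at effort $e$ is $-d_iv_i(e)-e$ plus a term that does not depend on $e$. This function is strictly concave, and its derivative vanishes at $e_i$.

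For the second claim, represent $u$ as in (2). In every monomial of its two polynomials, replace a factor $\theta_j$ by $y_j$ and a factor $\theta_j^2$ by $y_j^2-s_j$. By independence, the resulting functions are always integrable, and they are unbiased for the original polynomials at the planned efforts. Use them in (7). Then $\mathbb E[p_i]=e_i+d_iu(\theta)\ge e_i$. ∎

Let $M(m,s)$ be the set of finitely supported laws with mean $m$ and variance $s>0$. For $\varphi:\mathbb R^k\to\mathbb R$, let $I\varphi$ be the polynomial of degree at most two in each variable that agrees with $\varphi$ on $\{-1,0,1\}^k$.

**Lemma 2.** *Fix $\theta$. Suppose that $\int\varphi\,d(\mu_1\otimes\dots\otimes\mu_k)=c$ for all $\mu_j\in M(\theta_j,s_j)$. Then the same holds for $I\varphi$. If $k=1$, then $\varphi=I\varphi$.*

*Proof.* Let $\nu$ be a finitely supported signed measure with the same moments of orders $0,1,2$ as the laws in $M(m,s)$. Some $\mu\in M(m,s)$ charges every point of its support. To construct $\mu$, put a small mass on each such point, and put the remaining mass on a two-point law that restores the moments. This is possible because the variance required of that law tends to $s>0$ as the small masses vanish.

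For small $\alpha>0$, the measure $(1-\alpha)\mu+\alpha\nu$ also lies in $M(m,s)$. Hence $\nu$ is an affine combination of two members of $M(m,s)$. By multilinearity, the hypothesis extends to products of such signed measures.

Now choose $\nu_j$ supported on $\{-1,0,1\}$ with the same three moments as $\mu_j$. Then
$$\int I\varphi\,d(\otimes_j\mu_j)=\int I\varphi\,d(\otimes_j\nu_j)=\int\varphi\,d(\otimes_j\nu_j)=c.$$

For $k=1$ and $t\in\mathbb R$, the functional $g\mapsto g(t)-Ig(t)$ is a finitely supported signed measure whose three moments vanish. Adding it to $\mu_1$ leaves the integral of $\varphi$ equal to $c$. Thus $\varphi(t)=I\varphi(t)$. ∎

The third lemma shows that the quadratic dependence in (7) is forced.

**Lemma 3.** *Let $p_i$ be valid and $d_i>0$. Fix an environment, and put $h(t)=\mathbb E[p_i(t,y_{-i})]$. Then $h$ is a quadratic polynomial with leading coefficient $-\kappa$, where $\kappa\ge d_i$. If $e_i$ is interior, then $\kappa=d_i$.*

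*Proof.* Changing worker $i$'s error laws does not change $h$. Each $h(t)$ is finite, because some law in $M(\theta_i,s_i)$ has an atom at $t$. For $e\ne e_i$, dominance gives
$$\int h\,d\mu-e_i\ \ge\ \int h\,d\nu-e\qquad\text{for all }\mu\in M(\theta_i,s_i),\ \nu\in M(\theta_i,v_i(e)).\tag{8}$$

Since $d_i>0$, there is an effort $e_0<e_i$. Fix $\mu_0\in M(\theta_i,v_i(e_0))$, and let $\mu,\mu'\in M(\theta_i,s_i)$. For $0<\alpha<1$, the law $(1-\alpha)\mu'+\alpha\mu_0$ has mean $\theta_i$ and variance $v_i(e^\alpha)$ for some $e^\alpha\in(e_0,e_i)$. Moreover, $e^\alpha\to e_i$ as $\alpha\to0$.

Substituting this law in (8) and taking the limit gives $\int h\,d\mu\ge\int h\,d\mu'$. By symmetry, the integral is constant on $M(\theta_i,s_i)$. By Lemma 2, $h$ is a polynomial of degree at most two.

The worker's utility at effort $e$ is therefore $h(\theta_i)-\kappa v_i(e)-e$. Its derivative at the maximizer $e_i$ is $\kappa/d_i-1$. This is nonnegative because lower efforts are available, and it is zero if $e_i$ is interior. ∎

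**Proof of Theorem 1.**

*Part 1.* If $d_i=0$, then (3) is individual rationality. Otherwise, take $h$ and $\kappa$ from Lemma 3.

Replace $f$ by another member of $\mathcal H$ with value vector $(t,\theta_{-i})$, keeping the error laws. The law of $y_{-i}$ is unchanged, and so is $h$. The rent in the new environment is
$$u(t)=h(t)-\kappa s_i-e_i.$$
Hence $u\ge0$ on the fiber.

Let $a\le\theta_i\le b$ lie in the fiber. The function $u(t)-\kappa(t-a)(b-t)$ is affine and nonnegative at $a$ and $b$, so it is nonnegative at $\theta_i$. Thus $u(\theta_i)\ge d_i(\theta_i-a)(b-\theta_i)$. Taking the supremum over $a,b$ proves (3).

*Part 2.* If $d_i=0$, pay the constant $e_i$. If $d_i>0$ and $\rho_i$ is payable, apply Lemma 1.

For the converse we use the following observation.

> $(\ast)$ Let $\varphi(y)=-y_i^2+B(y_{-i})y_i+C(y_{-i})$, with arbitrary functions $B,C$. If $\mathbb E[\varphi]=u(\theta)$ in every environment, then $u$ is payable.

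Indeed, Lemma 2 gives $u(\theta)=\mathbb E[I\varphi]$, and $I\varphi=-y_i^2+(IB)y_i+IC$. Taking expectations replaces each factor $y_j$ by $\theta_j$ and each factor $y_j^2$ by $\theta_j^2+s_j$. The result has the form (2).

Suppose now that $e_i$ is interior and that $p_i$ gives equality in (3) in every environment. Let $\bar p(y)$ be its average over the mechanism's own randomness. This is finite at every $y$, since some environment has an atom there. Put
$$B(z)=\frac{\bar p(1,z)-\bar p(-1,z)}{2d_i},\qquad C(z)=\frac{\bar p(0,z)-e_i}{d_i}.$$
By Lemma 3, in every environment,
$$h(t)=e_i+d_i\big(-t^2+t\,\mathbb E[B]+\mathbb E[C]\big).$$
The corresponding $\varphi$ thus has expectation $(\mathbb E[p_i]-e_i)/d_i=\rho_i(\theta)$. By $(\ast)$, $\rho_i$ is payable.

*Part 3(a).* Let $Y\subseteq\mathbb R^k$ be the space of value vectors of $\mathcal F$. For $\theta\in Y$, put
$$Q(\theta)=\inf\{\|f\|^2:\ f\in\mathcal F\text{ has value vector }\theta\}.$$
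This is a positive semidefinite quadratic form. Indeed, pass to the Hilbert space obtained by factoring out null vectors and completing. There $Q(\theta)$ is the squared distance from any preimage of $\theta$ to the subspace of functions vanishing at the queries. We have
$$\{Q<R^2\}\subseteq V\subseteq\{Q\le R^2\}.$$
Let $\mathbf u_i$ be the $i$th coordinate vector. There are three cases.

- Suppose $\mathbf u_i\notin Y$. Then $\theta_i=\ell(\theta_{-i})$ on $Y$ for a linear function $\ell$. Fibers are single points, and $\rho_i=0=-(\theta_i-\ell(\theta_{-i}))^2$ is payable.
- Suppose $\mathbf u_i\in Y$ and $Q(\mathbf u_i)=0$. Then the fiber at $0$ is $\mathbb R$, so $\rho_i(0)=\infty$.
- Suppose $\mathbf u_i\in Y$ and $Q(\mathbf u_i)>0$. Extend $Q$ to $\mathbb R^k$ by a linear projection onto $Y$. Then $q=(R^2-Q)/Q(\mathbf u_i)$ has the form (2). For $\theta\in V$ we have $q(\theta)\ge0$, so $q(t,\theta_{-i})=(t-a)(b-t)$ with $a\le\theta_i\le b$. The fiber contains $(a,b)$ and lies in $[a,b]$. Hence $\rho_i(\theta)=q(\theta)$.

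For a kernel space with invertible $K$, we have $Q(\theta)=\theta^{\mathsf T}K^{-1}\theta$, and Lemma 1 gives (5).

*Part 3(b).* If another worker $j$ has the same query, then $\rho_i=0=-(\theta_i-\theta_j)^2$. Otherwise, sort the queries and set $\theta_0=0$ and $\theta_{k+1}=1$. The fiber is $[\theta_{i-1},\theta_{i+1}]$, so
$$\rho_i=(\theta_i-\theta_{i-1})(\theta_{i+1}-\theta_i).$$
This is payable, and Lemma 1 gives (6).

*Part 3(c).* Let $A(y_{-i})$ be the estimate of $f(x_i)$ computed without example $i$. Apply well-behavedness to the test distribution concentrated at $x_i$. It shows that $\mathbb E[(A-\theta_i)^2]$ is a constant $g$.

The function $g+s_i-(y_i-A)^2$ then has expectation zero in every environment. By $(\ast)$, a polynomial of the form (2) vanishes on $V$. Each fiber therefore has at most two points, so $\rho_i\equiv0$, and this function is payable.

*The optimal value.* By part 1, a plan admits a valid mechanism only if every $d_i\rho_i$ is finite. The cost of that mechanism is pointwise at least the function inside $\Phi$ in (4). Parts 2 and 3 give a valid mechanism with exactly this cost. Monotonicity of $\Phi$ completes the proof. ∎

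### 3.1 Other Function Classes

The bound (3) remains sharp in several senses when $\rho_i$ is not payable. For convex $\mathcal H$, let $r_i$ be half the supremum of the lengths of worker $i$'s fibers.

**Theorem 2.** *Fix a plan, a worker with $d_i>0$, and $\delta>0$.*

*(a) Suppose that $V$ is compact. For each $\theta^\circ\in V$, some valid payment has rent at most $d_i(\rho_i(\theta^\circ)+\delta)$ in all environments with $\theta=\theta^\circ$.*

*(b) Suppose that $\mathcal H$ is convex. The least worst-case expectation of a valid payment is $e_i+d_ir_i^2$, and it is attained if finite. If also $\mathcal H=-\mathcal H$, the least worst-case expected total payment is $\sum_j(e_j+d_jr_j^2)$.*

*(c) Suppose that $V$ is compact and $\rho_i$ is continuous. If $\sum_{j\ne i}s_j$ is below a positive threshold depending only on $V$ and $\delta$, then some valid payment has rent at most $d_i(\rho_i(\theta)+\delta)$ in every environment.*

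*For arbitrary variances, the conclusion of (c) holds if the other workers' error laws at their planned efforts are known. Dominance then still holds in every environment. Individual rationality and the rent bound hold for every $f$ under the known laws.*

The hypotheses on $V$ and $\rho_i$ in (c) hold whenever $V$ is a polytope, since the ends of the fibers are then continuous piecewise affine functions. This covers bounded Lipschitz classes and $\ell_1$-balls of linear functions.

*Proof.* (a) Let $a,b$ be the extreme points of the fiber at $\theta^\circ$. For $\alpha>0$, put
$$q_0(\theta)=(\theta_i-a+\alpha)(b+\alpha-\theta_i).$$
The compact set $\{\theta\in V:q_0(\theta)\le0\}$ has no point with $\theta_{-i}=\theta^\circ_{-i}$. Hence $q_0+\Lambda|\theta_{-i}-\theta_{-i}^\circ|^2$ is nonnegative on $V$ for large $\Lambda$. It is payable, and its value at $\theta^\circ$ tends to $\rho_i(\theta^\circ)$ as $\alpha\to0$. Apply Lemma 1.

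(b) Fibers are intervals, so $\sup_V\rho_i=r_i^2$. The lower bound follows from (3).

Suppose that $r_i<\infty$. We recall the argument for an optimal affine predictor [Smo65, Suk86]. The function
$$\psi(z)=\sup\{t:(t,z)\in V-V\}$$
is concave on a symmetric convex set, and $\psi(0)=2r_i$. It is finite there because $\psi(z)+\psi(-z)\le2\psi(0)$. The origin lies in the relative interior of this set, so $\psi$ has a supergradient $w$ at $0$.

It follows that $\theta_i-\langle w,\theta_{-i}\rangle$ varies by at most $2r_i$ on $V$. Thus some affine $\ell$ satisfies $|\theta_i-\ell(\theta_{-i})|\le r_i$ on $V$. Apply Lemma 1 to $r_i^2-(\theta_i-\ell(\theta_{-i}))^2$, which lies between $0$ and $r_i^2$.

If $V$ is also symmetric and contains $(a,z)$ and $(b,z)$, then it contains $(\pm(b-a)/2,\,0)$. Hence $\rho_j(0)=r_j^2$ for every $j$, and all the lower bounds bind at $f=0$.

(c) Let $Z$ be the projection of $V$ onto the other coordinates, and let $T=\max_V|\theta_i|$. Define
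$$a_m(z)=\min_{\theta\in V}\big(\theta_i+m|\theta_{-i}-z|\big),\qquad b_m(z)=\max_{\theta\in V}\big(\theta_i-m|\theta_{-i}-z|\big),$$
and truncate both to $[-T,T]$. These functions are bounded and Lipschitz, and truncation does not affect them on $Z$.

For $z\in Z$, the optimizers satisfy $|\theta_{-i}-z|\le2T/m$. By compactness, $a_m(z)$ increases to the bottom of the fiber and $b_m(z)$ decreases to its top. Therefore
$$u_m(\theta)=(\theta_i-a_m(\theta_{-i}))(b_m(\theta_{-i})-\theta_i)$$
decreases to $\rho_i$ on $V$. By Dini's theorem, we can fix $m$ with $\rho_i\le u_m\le\rho_i+\delta/2$.

Write $u_m=-\theta_i^2+\beta(\theta_{-i})\theta_i+\gamma(\theta_{-i})$, where $\beta$ and $\gamma$ are bounded and Lipschitz. It suffices to find bounded $B,C$ such that, for every $f$,
$$T\,\big|\mathbb E[B]-\beta(\theta_{-i})\big|+\big|\mathbb E[C]-\gamma(\theta_{-i})\big|\le\delta/4.\tag{9}$$
Indeed, (7) with $C+\delta/4$ in place of $C$ then has rent between $d_iu_m$ and $d_i(u_m+\delta/2)$.

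For small variances, take $B=\beta$ and $C=\gamma$. Then (9) follows from the Lipschitz bounds and $\mathbb E|y_{-i}-\theta_{-i}|\le(\sum_{j\ne i}s_j)^{1/2}$.

For known laws, let $\chi$ be the characteristic function of $\epsilon_{-i}$. It is nonzero on a ball about $0$. For $\xi$ in this ball, $e^{\mathrm i\langle\xi,y_{-i}\rangle}/\chi(\xi)$ is a bounded unbiased estimator of $e^{\mathrm i\langle\xi,\theta_{-i}\rangle}$.

These exponentials span a dense subspace of the continuous functions on $Z$. To see this, note that a measure on $Z$ annihilating them has an entire Fourier transform vanishing on a real ball, and so is zero. Approximating $\beta$ and $\gamma$ in this subspace and taking real parts gives (9). ∎

We can now say when the first-best guarantee of [CDP15] is available.

**Corollary 1.** *Consider a plan with interior efforts. A valid mechanism with zero rent in every environment exists if and only if, for each $i$, an identity*
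$$\theta_i^2=B(\theta_{-i})\theta_i+C(\theta_{-i})$$
*holds on $V$, with $B,C$ of degree at most two in each variable. For convex $\mathcal H$, this happens if and only if each $\theta_i$ is an affine function of $\theta_{-i}$ on $V$.*

*Proof.* Such an identity says that the zero function is payable, so Lemma 1 applies. Conversely, zero rent forces $\rho_i\equiv0$ by (3), and Theorem 1(2) gives the identity.

In the convex case, the identity makes every fiber a single point. Thus $r_i=0$, and the predictor in the proof of Theorem 2(b) is exact. Conversely, an affine relation $\theta_i=\ell(\theta_{-i})$ gives the identity $(\theta_i-\ell)^2=0$. ∎

For example, let $\mathcal H$ be any class of linear functions, and suppose that each query lies in the span of the others. The rent is then zero whether the Statistician uses least squares, ridge regression, the lasso or any other estimator. For $\{0,1\}$-valued functions, the identity $\theta_i^2=\theta_i$ gives zero rent even with one worker.

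The role of Hilbert balls in Theorem 1 has the following converse.

**Theorem 3.** *Let $\mathcal H=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$ on $\mathbb R^n$, for a norm that does not come from an inner product. There is a pair of queries such that, at every interior effort $e_1$, no valid payment to worker 1 is cheapest in all environments.*

*Proof.* By Theorem 2(a), a payment that is cheapest in all environments gives equality in (3). By Theorem 1(2), $\rho_1$ is then payable. So suppose that $\rho_1$ is payable for every pair of queries. We show that the norm comes from an inner product.

Fix a plane through the origin, and restrict the dual norm $\|\cdot\|_*$ to it. Choose a basis $x_1,x_2$ such that $\|x_2\|_*=1$ and the restricted norm is differentiable at $x_2$. This is possible because a convex function is differentiable almost everywhere.

The set $V$ is a symmetric convex body with support function $(\alpha_1,\alpha_2)\mapsto\|\alpha_1x_1+\alpha_2x_2\|_*$. Differentiability implies that its face at $\theta_2=1$ is a single point.

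For $|z|<1$, the fiber over $\theta_2=z$ is an interval $[a(z),b(z)]$ of positive length. Comparing coefficients in (2) shows that $a+b$ and $ab$ are polynomials of degree at most two in $z$. By symmetry, the first is odd and the second is even. Hence
$$\frac{a+b}{2}=\beta z,\qquad \Big(\frac{b-a}{2}\Big)^2=c-c'z^2$$
for constants $\beta$, $c'$ and $c>0$. By compactness, $b-a\to0$ as $z\to1$, so $c'=c$. Thus $V$ is the ellipse $(\theta_1-\beta\theta_2)^2+c\theta_2^2\le c$.

The dual norm therefore satisfies the parallelogram law on every plane. By the Jordan–von Neumann theorem [JvN35], a norm satisfying this law comes from an inner product. The same is then true of its dual $\|\cdot\|$. ∎

### 3.2 The Computational Complexity of the Mechanism

Given a plan, the payments (5) require one matrix inversion, and the payments (6) require sorting. Choosing the plan contains the experiment design problem discussed in [CDP15], which is NP-hard. Their two ways of handling this extend to our setting.

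**Approximate Plans.** In the cases of Theorem 1(3), every plan in (4) is implemented at exactly its value. An approximation algorithm for (4) therefore gives the same approximation for ESW.

**Fixed Queries.** Suppose in addition that the queries $z_1,\dots,z_k$ are fixed, that $\hat f(x)=\sum_jw_j(x)y_j$ with fixed weights, and that $\Phi$ is an average over environments. Put $h_j=\mathbb E[w_j(x^*)^2]$, and let $\bar\rho_j$ be the average ambiguity at $z_j$. Neither these numbers nor the bias depend on who answers which query. Problem (4) is thus a minimum-cost bipartite matching problem, in which assigning $z_j$ to worker $i$ costs
$$\inf_{e\in\mathcal E_i}\big\{h_jv_i(e)+\eta e+\eta\,d_i(e)\,\bar\rho_j\big\}.$$
Here $d_i(e)$ is the value of $d_i$ at planned effort $e$. Given these one-dimensional infima, the matching can be found in polynomial time.

### 3.3 Discussion and Extensions

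A single worker already shows that the first best may survive without either hypothesis of [CDP15], and that it may also fail badly. Let $\mathcal H$ be the constants in $[-R,R]$, let $v(e)=1/e$ on $(0,\infty)$, and let $\hat f=\lambda y$ with $0<\lambda\le1$. Here $d=e^2$ and $\rho=R^2-\theta^2$. By Theorem 1, the optimal worst-case cost is
$$\min_{e>0}\Big\{\frac{\lambda^2}{e}+\eta e+R^2\max\{(1-\lambda)^2,\ \eta e^2\}\Big\}.$$
The worst-case first best is $2\lambda\sqrt\eta+R^2(1-\lambda)^2$, reached only at $e=\lambda/\sqrt\eta$. The two values agree exactly when $\lambda\le1/2$. For $\lambda=1$ and $\eta\to0$, the optimum is $\Theta(\eta^{1/3})$, whereas the first best is $2\sqrt\eta$.

**Gaussian Noise.** Lemma 3 uses the Statistician's ignorance of the error laws. For convex classes, the lower bound holds even when she knows them to be Gaussian.

**Proposition 1.** *Let $\mathcal H$ be convex and all errors Gaussian. Suppose that, for every $f$, payments are integrable at all efforts and the planned efforts form an individually rational Nash equilibrium. Then (3) holds.*

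*Proof.* We may assume that $d_i>0$. Fix $\theta$, and define $h$ as in Lemma 3. Put $U(t,s)=\mathbb E[h(t+\sqrt s\,G)]$, with $G$ standard normal.

Integrability at a lower effort, of variance $s'>s_i$, justifies differentiating the Gaussian kernel under the integral on $\mathbb R\times(0,s')$. On this set $U$ is smooth and $U_s=U_{tt}/2$.

For each $t$ in the fiber, $e_i$ maximizes $U(t,v_i(e))-e$. The left derivative gives $U_s(t,s_i)\le-d_i$, and hence $U_{tt}(t,s_i)\le-2d_i$. The fiber is an interval. So for $a\le\theta_i\le b$ in it, the function
$$U(t,s_i)-e_i-d_i(t-a)(b-t)$$
is concave on $[a,b]$. It is nonnegative at both ends by individual rationality, and therefore at $\theta_i$. ∎

**Budget Constraints.** Suppose that expected total payment must be at most $P$ in every environment. For the classes of Theorem 1(3), a plan can be implemented exactly when $\sup_V\sum_i(e_i+d_i\rho_i)\le P$. For any symmetric convex class, Theorem 2(b) shows that it can be implemented exactly when $\sum_i(e_i+d_ir_i^2)\le P$. Minimizing $\Phi(L_\pi)$ over these plans solves the budgeted problem for every estimator.

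**Other Losses.** Apart from Theorem 1(3c) and the matching reduction, the general results do not use the form of $L_\pi$. They hold for any loss, and the estimator may be chosen together with the plan.

**Limits of the Results.** As in [CDP15], plans are deterministic, workers deliver the values they obtain, and realized payments may be negative. The lower bound does not address concealed random audits.

We also do not have an exact formula for the worst case of (1) when $\rho_i$ is not payable and the noise is unknown. For symmetric convex classes we obtain a factor of two. For each plan, Theorem 2(b) gives worst-case cost at most
$$\sup_\omega L_\pi+\eta\sum_i(e_i+d_ir_i^2),$$
and every valid mechanism for that plan has worst-case cost at least the larger of these two terms.
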